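\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bg}{\bar\gamma}

\title{Minimax rates for plug-in confidence sets\\
with a tolerance on the rejection probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier with reject option can be calibrated on $N$ unlabeled examples so
that it gives a label with a prescribed probability. In the worst case this step
costs $N^{-1/2}$ in risk. We determine how much of the cost disappears when the
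probability may miss its target by a small amount $\delta$, and the classifier is
compared with the best one that gives a label equally often. Risk and probability
are both averaged over the data. We assume a margin condition with exponent
$\gamma$ and a large enough constant, and a regression estimator with
sub-Gaussian errors of order $a^{-1/2}$. For large $a$ and
$N\ge a^{\max(\gamma,1)}$, the minimax excess risk of rules built from the
estimator and the unlabeled sample is of order
\[
a^{-(1+\gamma)/2}+a^{-1/4}N^{-1/2}+\min\{N^{-1/2},(N\delta)^{-1}\}.
\]
When the regression function is known and $\gamma>1$, the minimax exponent is
discontinuous. The rate is $N^{-(\gamma+1)/(2\gamma)}$ at
$\delta=N^{-(\gamma-1)/(2\gamma)}$, and it is $1/(N\log N)$ once $\delta$ is
larger by a power of $N$.
\end{abstract}

\section{Introduction}

A classifier with reject option may decline to label an example. It is judged by
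two numbers: how often it gives a label, and how often a given label is wrong.
The best classifiers threshold the probability of the more likely label. Earlier
work sets the threshold in two ways.

i) One may fix a cost of rejection, as in Chow \cite{Ch70} and Herbei and
Wegkamp \cite{HW06}. The threshold is then known, but the probability of
rejection is not controlled.

ii) One may fix the probability $\eps$ of classifying, as proposed by Denis and
Hebiri \cite{DH15}. The threshold is then a quantile, which they estimate from
$N$ unlabeled examples. They assume a margin condition with exponent $\gamma$ and
a regression estimator with errors of order $a^{-1/2}$. Their plug-in confidence
set classifies with probability $\eps+O(N^{-1/2})$ and has excess risk
$O(a^{-\gamma/2}+N^{-1/2})$. Shekhar, Ghavamzadeh and Javidi \cite{SGJ19} enforce
the constraint with high probability, and obtain nearly minimax rates under an
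additional lower bound on the mass near the threshold. For the multiclass
analogue over H\"older classes, Chzhen, Denis and Hebiri \cite{CDH19} obtain the
minimax rate $a^{-(1+\gamma)/2}+(n+N)^{-1/2}$ up to logarithms, where $n$ is the
number of labeled examples. They conclude that rates faster than $n^{-1/2}$
require unlabeled data.

This last lower bound takes the oracle at the nominal level as its benchmark.
However, the principle put forward in \cite{DH15} is to compare confidence sets
that classify with the \emph{same} probability. Moreover, a user can usually
accept a probability slightly different from $\eps$. We therefore allow any
probability in $[\eps-\delta,\eps+\delta]$, and ask how close a procedure can
come to the oracle at the probability that it actually achieves. The assumptions
and the definition of the risk are those of \cite{DH15}.

We answer this question up to constants in two regimes, for small $\delta$, large
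samples and a large enough margin constant. When $N\ge a^{\max(\gamma,1)}$, the
minimax rate for rules built from the estimator and the unlabeled sample is
\begin{equation}\label{eq:rate}
\Psi(a,N,\delta)=a^{-(1+\gamma)/2}+\frac1{a^{1/4}\sqrt N}
+\min\Big\{\frac1{\sqrt N},\frac1{N\delta}\Big\}.
\end{equation}
For $\delta=0$ this is the rate that \cite{CDH19} leads one to expect. Our
contribution concerns $\delta\gg N^{-1/2}$. There the term $N^{-1/2}$ can be
improved, but only down to a mixed term involving both samples. When instead the
regression function is known and $\gamma>1$, the cost of calibration follows the
last term of \eqref{eq:rate} up to a critical tolerance. Beyond it, the cost drops
by a power of $N$ and becomes $o(1/N)$.

Several other works are related. Comparison with an oracle at equal coverage is
customary in selective classification; see \cite{RP25}. Rates between $N^{-1/2}$
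and $N^{-1}$ for quantile problems are known under lower bounds on the local mass
\cite{CM24}, which we do not assume. Moving a threshold into a nearby gap of a
known distribution is used in online allocation \cite{BKK22}, and our second
procedure is in a similar spirit. Papamichalis, Ruane and Papamichalis
\cite{PRP26} trade a tolerance on the level for the probability that two
calibrations return the same threshold. Our lower bounds use chains of two-point
comparisons. They are related to constrained risk inequalities \cite{BL96} and to
the connectedness arguments used for replicability \cite{CMY23}. To our
knowledge, the mixed term and the discontinuity are new.

Section~\ref{sec:def} sets up the minimax problem. Section~\ref{sec:plug} treats
an estimated regression function, and Section~\ref{sec:known} a known one.
Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

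\bigskip
\noindent\emph{Notation.} The pair $(X,Y)\in\mathcal X\times\{0,1\}$ has
distribution $P$, marginal $\mu$ and regression function
$\eta(x)=P(Y=1\mid X=x)$. The Bayes classifier is $s^*=\1_{\{\eta\ge1/2\}}$, the
score is $f=\max(\eta,1-\eta)$, and $F$ is the distribution function of $f(X)$.
The labeled sample $\cD_n$, the unlabeled sample $\cD_N=(X_1,\dots,X_N)$ and the
test pair $(X_\bullet,Y_\bullet)$ are independent. The symbols $\bP$ and $\bE$
refer to all of them and to any auxiliary randomization. We fix $\eps\in(0,1)$
and $\gamma>0$, and put
\[
u=1-\eps,\qquad \eps_0=\min(\eps,u),\qquad \bg=\max(\gamma,1).
\]
The positive constants $c,C$, and those implied by $\asymp$ or ``large enough'',
depend only on $\eps$, $\gamma$ and the margin constant $C_1$ below.

\section{Confidence sets with a tolerance}\label{sec:def}

\subsection{Definition and properties}

A confidence set outputs a single label on some region of $\mathcal X$, and
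$\{0,1\}$ elsewhere. We make the following assumptions on $P$.
\begin{itemize}
\item[\textbf{(A1)}] $F$ is continuous.
\item[\textbf{(M)}] With $\alpha=F^{-1}(u)=\inf\{s:F(s)\ge u\}$, we have
$\mu(|f-\alpha|\le z)\le C_1z^\gamma$ for all $z>0$.
\end{itemize}
For $v\in(0,1)$, the oracle $\Gamma^\bullet_v$ outputs $s^*$ on
$\{f\ge F^{-1}(1-v)\}$. We write $\mathcal R(\Gamma^\bullet_v)$ for its
probability of error given that it classifies. Under (A1), this is the smallest
risk among sets that classify with probability $v$ \cite[Proposition~1]{DH15}.

Consider a data-driven set $\widehat\Gamma$ that outputs $\hat s$ on a region
$\hat A$. As in \cite{DH15}, its level and its risk are
\[
\bar\eps=\bP(X_\bullet\in\hat A),\qquad
\mathbf R(\widehat\Gamma)=\bP\big(\hat s(X_\bullet)\ne Y_\bullet\mid X_\bullet\in\hat A\big).
\]

\begin{definition}
The set $\widehat\Gamma$ has tolerance $\delta$ at $P$ if
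$|\bar\eps-\eps|\le\delta$. Its excess risk is
\[
\cE(\widehat\Gamma)=\mathbf R(\widehat\Gamma)-\mathcal R(\Gamma^\bullet_{\bar\eps}).
\]
\end{definition}

For $\delta=0$ this is the excess risk of \cite{DH15}. For $\delta>0$ the
benchmark follows the level, so a procedure earns no credit for merely rejecting
more often. Let $q(x)$ equal $\eta(x)$ if $\hat s(x)=1$, and $1-\eta(x)$
otherwise. Define
\[
D(t)=\bE\int\big[(f-t)_+-(q-t)\1_{\hat A}\big]\,d\mu .
\]

\begin{proposition}\label{prop:dual}
Assume (A1) and $0<\bar\eps<1$, and let $\tau=F^{-1}(1-\bar\eps)$. Then
\[
\bar\eps\,\cE(\widehat\Gamma)=\min_tD(t)=D(\tau).
\]
Moreover $D(t)\ge\bE\int_{\hat A\triangle\{f>t\}}|f-t|\,d\mu$, with equality if
$\hat s=s^*$.
\end{proposition}

\subsection{Relation with a fixed cost of rejection}

The quantity $D(t)$ is the expected excess risk of \cite{HW06} for the rejection
cost $1-t$. Thus $\cE$ is small exactly when the procedure is nearly optimal for
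\emph{some} cost. This cost may depend on $P$, but not on the sample. We call
$\tau$ the \emph{implicit threshold} of the procedure.

In particular, thresholding the true score at a random place has a price, since
examples rejected for one sample are then classified for another. A tolerance
helps because it lets the procedure aim at a threshold that is more stable
than~$\alpha$.

\section{Tilted plug-in confidence sets}\label{sec:plug}

\subsection{Definition of the tilted sets}

Let $\hat\eta$ be a $[0,1]$-valued estimator computed from $\cD_n$. Put
$\hat f=\max(\hat\eta,1-\hat\eta)$ and $\hat s=\1_{\{\hat\eta\ge1/2\}}$. For some
$a\ge1$, we assume the following.
\begin{itemize}
\item[\textbf{(A2)}] The distribution function $G$ of $\hat f(X)$ given $\cD_n$
is almost surely continuous.
\item[\textbf{(D)}] $\bP(|\hat\eta(x)-\eta(x)|\ge z)\le2\exp(-az^2)$ for all
$z>0$ and $\mu$-almost all $x$.
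\end{itemize}
The deviation inequality assumed in \cite{DH15} gives (D) with $a$ proportional
to their $a_n$. Assumption (A2) can be enforced by appending an independent
uniform coordinate to $X$ and using it to perturb $\hat\eta$ slightly.

Let $\xi$ be an independent uniform variable on $[0,1]$. We use the randomized
rank of conformal prediction \cite{VGS05},
\[
\hat G(s)=\frac{\#\{i\le N:\hat f(X_i)\le s\}+\xi}{N+1}.
\]
For $\lambda\in[0,\eps_0]$ and a nondecreasing function $\Phi$, put
\[
J(\Phi)=\int_{1/2}^1\min\{(u-\Phi(s))_+,\lambda\}\,ds\ \in[0,\lambda/2].
\]

\begin{definition}
The tilted plug-in set $\widehat\Gamma_\lambda$ outputs $\{\hat s(x)\}$ if
\[
\hat G(\hat f(x))+\lambda\big(\hat f(x)-\tfrac12\big)-J(\hat G)\ge u,
\]
and $\{0,1\}$ otherwise.
\end{definition}

The linear term is a ridge regularization of the quantile. It limits the
fluctuations of the threshold where the score has little mass. The term $J$
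centers the tilt at the scores just below the quantile. This centering allows us
to work under the pointwise assumption (D) without losing a logarithm.

\subsection{Theoretical performance}

\begin{theorem}\label{th:up}
Let $\lambda\in[0,\eps_0]$. Under (A2), $\widehat\Gamma_\lambda$ has tolerance
$\lambda/2$ at every distribution. If (A1), (M) and (D) also hold, then
\[
\cE(\widehat\Gamma_\lambda)\le C\Big(a^{-(1+\gamma)/2}+\frac\lambda{\sqrt a}
+\min\Big\{\frac1{\sqrt N},\frac1{N\lambda}\Big\}\Big).
\]
In particular, for $\delta\in[0,\eps_0]$, the choice
$\lambda=\min\{\delta,a^{1/4}N^{-1/2}\}$ gives tolerance $\delta$ and
$\cE(\widehat\Gamma_\lambda)\le C\,\Psi(a,N,\delta)$.
\end{theorem}

A \emph{calibration rule} is a measurable, possibly randomized, map from
$(\hat\eta,\cD_N)$ to a confidence set. It need not threshold $\hat f$. Take
$\mathcal X=\mathbb R$ and define
\[
\cM(a,N,\delta)=\inf_{\widehat\Gamma}\ \sup_{(P,\hat\eta)}\ \cE(\widehat\Gamma).
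\]
The supremum runs over all distributions and estimators, for any $n$, that satisfy
(A1), (M), (A2) and (D). The infimum runs over the calibration rules that have
tolerance $\delta$ for all these pairs. Our main result is the following lower
bound.

\begin{theorem}\label{th:low}
Let $C_1\ge300^{\bg}$ and $0\le\delta\le\eps_0/100$. If $a$ is large enough and
$N\ge a^{\bg}$, then
\[
\cM(a,N,\delta)\asymp\Psi(a,N,\delta).
\]
More precisely, let $n=\lceil8a/\eps\rceil$. There are a family $\cF$ of
distributions satisfying (A1) and (M), and a single estimator satisfying (A2) and
(D) throughout $\cF$, with the following property. Every confidence set based on
$(\cD_n,\cD_N)$ that has tolerance $\delta$ on $\cF$ satisfies
$\sup_{P\in\cF}\cE\ge c\,\Psi(a,N,\delta)$.
\end{theorem}

We comment on these results. First, a tolerance of order $N^{-1/2}$ brings no
gain in the rate. In particular, the set of \cite{DH15} pays $N^{-1/2}$ in the
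worst case under our criterion as well. A larger tolerance reduces this term to
$1/(N\delta)$, until $\delta$ reaches $a^{1/4}N^{-1/2}$. Further tolerance does
not help.

Second, let $\gamma>1/2$, and note that $\cM$ is nonincreasing in $N$. With a
fixed tolerance $\delta\in(0,\eps_0/100]$, the rate $a^{-(1+\gamma)/2}$ is
attained if and only if $N$ is at least of order $a^{\gamma+1/2}$. Exact control
of the level requires $a^{\gamma+1}$. The tolerance therefore saves a factor
$\sqrt a$ in unlabeled data, and no more.

Third, rates faster than $n^{-1/2}$ become possible without any unlabeled data.
For $\beta$-H\"older regression functions on $\mathbb R^d$ under the strong
density assumption, local polynomial estimators satisfy (D) with $a$ of order
$n^{2\beta/(2\beta+d)}$ \cite[Theorem~3.2]{AT07}. Use half of the labeled sample
as $\cD_N$. If (A1) and (M) hold and $d<2\beta\gamma\le\beta+d$,
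Theorem~\ref{th:up} gives
$\cE=O(n^{-\beta(1+\gamma)/(2\beta+d)})=o(n^{-1/2})$ with a vanishing tolerance.
This does not contradict \cite{CDH19}, whose benchmark stays at the nominal level.

Finally, we describe the example behind the mixed term. The score distribution
contains two \emph{gates} separated by a \emph{corridor}, each of mass $TN^{-1/2}$
up to a constant. A gate is closed when its scores fill an interval of length of
order $a^{-1/2}$. Its examples cannot then be ranked, so the implicit threshold
cannot pass through it without a loss of order $TN^{-1/2}a^{-1/2}$. In $O(T)$
statistically indistinguishable steps, we open the gates, move $\alpha$ from one
side to the other, and close them again. To avoid the first loss, the implicit
threshold must cross the corridor during these steps, which costs $N^{-1/2}/T$.
The two costs balance at $T=a^{1/4}$.

\section{Calibration of a known score}\label{sec:known}

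We now isolate the calibration step. Let $\cM_\infty(N,\delta)$ be defined like
$\cM$, but with $\hat\eta=\eta$. The critical exponent is
\[
p_\gamma=\frac{\bg-1}{2\bg}.
\]

\begin{theorem}\label{th:known}
Let $C_1\ge300^{\bg}$ and $0\le\delta\le\eps_0/100$, and let $N$ be large enough.
\begin{enumerate}
\item If $\delta\le N^{-p_\gamma}$, which is no restriction when $\gamma\le1$,
then
\[
\cM_\infty(N,\delta)\asymp\min\{N^{-1/2},(N\delta)^{-1}\}.
\]
\item Let $\gamma>1$ and $\delta_N=(\log N/N)^{p_\gamma}$. If $\delta/\delta_N$
is large enough, then
\[
\frac c{N\log N}\le\cM_\infty(N,\delta)\le\frac C{N\log(\delta/\delta_N)}.
\]
\end{enumerate}
\end{theorem}

For $\gamma>1$ and $\delta=N^{-p}$ with $p>0$ fixed, the rate is thus determined
up to constants, which may depend on $p$:
\[
\begin{array}{c|ccc}
 & 0<p<p_\gamma & p_\gamma\le p\le1/2 & p\ge1/2\\ \hline
\cM_\infty(N,N^{-p}) & (N\log N)^{-1} & N^{-(1-p)} & N^{-1/2}
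\end{array}
\]
The jump at $p_\gamma$ has a geometric cause. For a given $F$, the levels at which
(M) can hold lie within $b$ of one of $O(b^{-1/\gamma})$ points. When $\gamma>1$,
these neighborhoods have a small total length, of order $b^{1-1/\gamma}$. Once the
tolerance exceeds this length, the procedure can be made insensitive to the level
on all of them at once.

Here is the procedure. Let $\hat F$ be the empirical distribution function of
$f(X_1),\dots,f(X_N)$, and put
\[
b=10\sqrt{\frac{\log N}N},\qquad K=\big\lceil(2C_1/b)^{1/\gamma}\big\rceil,\qquad
w=Kb,\qquad s_i=\frac12+\frac i{2K}\quad(0\le i\le K).
\]
Note that $w\asymp\delta_N$ when $\gamma>1$. Let $\hat\nu$ be the Lebesgue measure
of $[0,u]\cap\bigcup_i[\hat F(s_i)-b,\hat F(s_i)+b]$.

\begin{definition}\label{def:comp}
For $\delta\ge8w$, let $\Lambda=\log(\delta/(2w))$ and
$\varphi(s)=w\exp(\Lambda s)$. The compensated set outputs $\{s^*(x)\}$ if
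\[
\hat F(f(x))+\hat\nu+\varphi(f(x))\ge u,
\]
and $\{0,1\}$ otherwise.
\end{definition}

The term $\hat\nu$ cancels the fluctuation of $\hat F$ near $\alpha$. The noise
that remains has variance of order $\varphi/N$, while the tilt has slope
$\Lambda\varphi$. Their ratio is the rate $1/(N\Lambda)$.

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{DH15}, and with the benchmark taken at the achieved
level, a tolerance on the level reduces the cost $N^{-1/2}$ of calibration. We
have found the sharp rate when $N\ge a^{\bg}$. For a known score we have found it
outside a window around the critical tolerance that is narrower than any power of
$N$. For finite $a$ and $N<a^{\bg}$, Theorem~\ref{th:up} remains valid, but the
minimax rate is open. Our lower bounds concern the level and the risk averaged
over the data. They do not cover procedures that reuse a labeled sample much
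larger than $a$, and we do not claim that the mixed term is necessary over
H\"older classes with a strong density assumption.

\section{Appendix}

Throughout, $r=a^{-1/2}$. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality
$\bP(\|\hat F-F\|_\infty>z)\le2\exp(-2Nz^2)$ \cite{Ma90}, and the bounded
differences and Efron--Stein inequalities \cite{BLM13}.

\subsection{Proof of Proposition~\ref{prop:dual}}

Since $\bE\int_{\hat A}q\,d\mu=\bar\eps(1-\mathbf R(\widehat\Gamma))$, we have
\[
D(t)=\int(f-t)_+\,d\mu+t\bar\eps-\bar\eps\big(1-\mathbf R(\widehat\Gamma)\big).
\]
This function is convex with derivative $F(t)-1+\bar\eps$, so it is minimal at
$\tau$. There the first two terms add up to
$\int_{\{f>\tau\}}f\,d\mu=\bar\eps(1-\mathcal R(\Gamma^\bullet_{\bar\eps}))$. The
last claim follows from $q\le f$, with equality if $\hat s=s^*$. \qed

\subsection{Proof of Theorem~\ref{th:up}}

By (A2) and exchangeability, $\hat G(\hat f(X_\bullet))$ is uniform on $[0,1]$.
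The correction added to it lies in $[-\lambda/2,\lambda/2]$. Hence
$|\bar\eps-\eps|\le\lambda/2$ and $\bar\eps\ge\eps/2$. By
Proposition~\ref{prop:dual}, it remains to bound $D(t)$ at one deterministic $t$.

\paragraph{Step 1: estimation errors.}
Put $e=|\hat\eta-\eta|$, $\zeta=\sqrt r$, and
\[
\pi=\mu(e\ge\zeta/2),\qquad I=\int e\,\1_{\{10e\ge|f-\alpha|\}}\,d\mu .
\]
By (D) and the Cauchy--Schwarz inequality,
$\bE[e(x)\1_{\{e(x)\ge z\}}]\le2r\exp(-z^2/(2r^2))$ for $z\ge0$. As in
\cite{AT07}, we split $\mathcal X$ according to the distance to the threshold,
here into the sets $\{kr\le|f-\alpha|<(k+1)r\}$. With (M), this gives
\begin{equation}\label{eq:peel}
\bE I\le2rC_1\sum_{k\ge0}\exp(-k^2/200)\,((k+1)r)^\gamma\le Cr^{1+\gamma},
\qquad \bE\pi\le2\exp(-1/(4r))\le Cr^{1+\gamma}.
\end{equation}

\paragraph{Step 2: the threshold $t$.}
The continuous function $F(s)+\lambda(s-\frac12)-J(F)$ is nonpositive at
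$s=\frac12$. It is at least $u$ at $s=\alpha$, because
$J(F)\le\lambda(\alpha-\frac12)$. Hence there is $t\in(\frac12,\alpha]$ such that
\begin{equation}\label{eq:t}
u-F(t)=\lambda(t-\tfrac12)-J(F)\le\lambda/2 .
\end{equation}
At least one of the following holds:
\[
\text{(i)}\ \ u-F(t-\zeta)\le\lambda,\qquad\qquad
\text{(ii)}\ \ u-F(t)\le\lambda\zeta .
\]
Indeed, if (i) fails, the integrand of $J(F)$ equals $\lambda$ for
$s\le t-\zeta$. Then $J(F)\ge\lambda(t-\zeta-\frac12)$, and \eqref{eq:t}
gives~(ii).

\paragraph{Step 3: the empirical threshold.}
Let $V=\|\hat G-G\|_\infty$. The DKW inequality gives $\bE V^2\le C/N$. Since
$|\hat f-f|\le e$, we have $F(s-\zeta)-\pi\le G(s)\le F(s+\zeta)+\pi$. The map
$v\mapsto\min\{(u-v)_+,\lambda\}$ is nonincreasing and $1$-Lipschitz, with values
in $[0,\lambda]$. Shifting the variable of integration by $\zeta$ therefore shows
that $|J(\hat G)-J(F)|\le V+\pi+\lambda\zeta$. Put $W=2V+\pi+\lambda\zeta$ and
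\[
\hat H(s)=\hat G(s)+\lambda(s-\tfrac12)-J(\hat G)-u,\qquad
H(s)=G(s)-F(t)+\lambda(s-t).
\]
By \eqref{eq:t}, $|\hat H-H|\le W$.

Let $\hat t=\inf\{s\in[\frac12,1]:\hat H(s)\ge0\}$, with $\hat t=1$ if this set is
empty. Then $\hat A=\{\hat f\ge\hat t\}$ up to a null set. The function $\hat H$
is nondecreasing, $H$ is continuous, and $H(\frac12)\le0\le H(1)$. It follows that
$|H(\hat t)|\le W$. With $A=\{f>t\}$, $y=\hat t-t$ and
$\nu=\mu(A)-\mu(\hat A)$, this reads
\begin{equation}\label{eq:bal}
|\nu+\lambda y|\le W .
\end{equation}

\paragraph{Step 4: decomposition of the risk.}
Let $\tilde f=f$ on $A$ and $\tilde f=q$ outside $A$. Then
$|\tilde f-\hat f|\le e$, $\{\tilde f>t\}=A$ and $|\tilde f-t|\ge|f-t|$. With
$\Delta=A\triangle\hat A$ and $L=\int_\Delta|\tilde f-t|\,d\mu$, we have
\[
D(t)\le\bE L+\bE\int_A(f-q)\,d\mu .
\]
If $q\ne f$, then $e\ge f-\frac12$ and $f-q\le2e$. So the part of the last
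integral over $\{f>\alpha\}$ is at most $2I$. By \eqref{eq:t}, the part over
$\{t<f\le\alpha\}$ has expectation at most $2\lambda r$.

To bound $L$, write $\tilde f-t=(\tilde f-\hat f)+(\hat f-\hat t)+y$. Since
$(\hat f-\hat t)(\1_A-\1_{\hat A})\le0$,
\begin{equation}\label{eq:L}
L=\int(\tilde f-t)(\1_A-\1_{\hat A})\,d\mu\le\int_\Delta e\,d\mu+y\nu
\le\frac L2+\int_Be\,d\mu+|y|W-\lambda y^2,
\end{equation}
where $B=\Delta\cap\{2e>|f-t|\}$ and we used \eqref{eq:bal}.

The part of $\int_Be\,d\mu$ where $e\ge\zeta/2$ is at most $\pi$. The part where
$e\ge(\alpha-t)/8$ is at most $I$, because $|f-\alpha|\le10e$ there. What remains
is $B'=B\cap\{e<z\}$, with $z=\min\{\zeta/2,(\alpha-t)/8\}$. This set is empty if
$t=\alpha$, so suppose that $t<\alpha$.

In case (i), $B'$ is contained in the deterministic set
$\{t-\zeta<f\le\alpha\}$, of mass at most $\lambda$. Let $I'$ be the integral of
$e$ over this set. Then $\int_{B'}e\,d\mu\le I'$ and $\bE I'\le2\lambda r$.

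Otherwise (ii) holds, and we put $I'=0$. We have
$\mu(\Delta)=2\mu(A\setminus\hat A)-\nu$ and
$\mu(A\setminus\hat A)\le\lambda\zeta+L/(\alpha-t)$. Therefore
\[
\int_{B'}e\,d\mu\le z\mu(\Delta)\le\lambda r+\frac L4+\zeta(W+\lambda|y|).
\]

In both cases, \eqref{eq:L} and $\zeta|y|\le(r+y^2)/2$ yield
\[
\frac L4\le\pi+I+I'+2\lambda r+\Big[(\zeta+|y|)W-\frac{\lambda y^2}2\Big].
\]
The bracket is at most $2W$. If $\lambda>0$, it is also at most
$\lambda r+W^2/\lambda$. Let $\omega(v)=\min\{v,v^2/\lambda\}$, with
$\omega(v)=v$ if $\lambda=0$. This function is nondecreasing and satisfies
$\omega(3v)\le9\omega(v)$. Hence $\omega(W)\le9(\omega(2V)+\pi+\lambda r)$.
Finally, $\bE\omega(2V)\le C\min\{N^{-1/2},(N\lambda)^{-1}\}$. Taking
expectations and using \eqref{eq:peel} completes the proof. \qed

\subsection{Tools for the lower bounds}

In the proof of Theorem~\ref{th:low} we have $n=\lceil8a/\eps\rceil$ and
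$N\ge a$. In the proof of Theorem~\ref{th:known} we use the tools below with
$n=0$ and $r=0$.

\subsubsection{A family of distributions}

A \emph{design} $(\rho,g,\alpha,\theta)$ consists of a measure $\rho$ on $[0,3)$
of mass at most $\eps_0/4$, a function $g:[0,3)\to[0.65,0.85]$, and numbers
$\alpha\in[0.6,0.9]$ and $\theta\in[0,0.01]$. We require that $\rho\circ g^{-1}$
have no atom and that
\begin{equation}\label{eq:adm}
\rho(|g-\alpha|\le z)\le240^{\bg}z^\gamma\qquad\text{for }0<z<0.05 .
\end{equation}
Condition \eqref{eq:adm} is automatic if $\alpha\in\{0.6,0.9\}$. We identify a
design with the following distribution.
\begin{itemize}
\item On $[0,3)$, $\mu=\rho$ and $\eta=g$.
\item On $[3,4)$, $\mu$ is uniform with mass $\eps-\rho(g>\alpha)$, and
$\eta(x)=0.95+\theta+(x-3)/100$.
\item On $[4,5]$, $\eta(x)=(x-3)/2$ and $\mu$ is a sum of two measures. The first
is uniform on $[4,4.1]$ with mass $u-\rho(g\le\alpha)-1/N$. The second has mass
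$1/N$, and gives mass $N^{-1}(z/(\alpha-\frac12))^\gamma$ to
$\{\alpha-z\le\eta\le\alpha\}$ for $0\le z\le\alpha-\frac12$.
\end{itemize}
Here $f=\eta$, (A1) holds, and $F(\alpha)=u$. The small last component makes
$F(s)<u$ for $s<\alpha$, so that $\alpha=F^{-1}(u)$. For $z<0.05$, the mass of
$\{|f-\alpha|\le z\}$ is at most $240^{\bg}z^\gamma+(10z)^\gamma$. For
$z\ge0.05$ it is at most $1\le(20z)^\gamma$. Thus (M) holds.

Let $\mathsf H^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$. Two designs are
\emph{neighbors} if
\begin{gather*}
\mathsf H^2(\rho,\rho')\le1/N,\qquad \|g-g'\|_\infty\le r,\qquad
|\theta-\theta'|\le r,\\
|\rho(g>\alpha)-\rho'(g'>\alpha')|\le N^{-1/2},\qquad
|\rho(g\le\alpha)-\rho'(g'\le\alpha')|\le N^{-1/2}.
\end{gather*}
The two uniform components have mass at least $\eps_0/2$, and $\mathsf H^2$ is
subadditive over sums of measures. Hence neighbors satisfy
$\mathsf H^2(\mu,\mu')\le C/N$. Their regression functions lie in $[0.65,0.97]$
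wherever they differ, so $\mathsf H^2(P,P')\le C(1/N+r^2)$. Let $\bP$ and $\bP'$
be the two laws of the data. Le Cam's inequality \cite[Lemma~2.3]{Ts09} gives
\begin{equation}\label{eq:kappa}
\int\min(d\bP,d\bP')\ge\frac12\Big(1-\frac{\mathsf H^2(P,P')}2\Big)^{2n}
\Big(1-\frac{\mathsf H^2(\mu,\mu')}2\Big)^{2N}\ge\kappa,
\end{equation}
where $\kappa>0$ depends only on $\eps$. A \emph{chain} is a finite sequence of
designs in which consecutive terms are neighbors.

\subsubsection{Tool lemmas}

Fix a family of designs, and a procedure that has tolerance $\delta$ and excess
risk at most $\ell$ on this family. All designs below belong to the family. For
each of them, the implicit threshold $\tau$ satisfies
\begin{equation}\label{eq:tol}
|F(\tau)-u|\le\delta,\qquad D(\tau)\le\ell .
\end{equation}

\begin{lemma}\label{lem:two}
Let $P,P'$ be neighbors and $z>0$. If $f\ge\tau+z$ and $f'\le\tau'-z$ on a set
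$B$, then $2\ell\ge\kappa z\,(\mu\wedge\mu')(B)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:dual},
$\ell\ge z\int_B\bP(x\notin\hat A)\,d\mu(x)$ and
$\ell\ge z\int_B\bP'(x\in\hat A)\,d\mu'(x)$. By \eqref{eq:kappa}, the two
probabilities add up to at least $\kappa$ for every $x$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $P_0,\dots,P_T$ be a chain, and let $\rho_0$ be a measure with
$\rho_0\le\mu_j$ for all $j$. Let $S$ be a function such that
$R(s)=\rho_0(S\le s)$ is $M$-Lipschitz. Suppose that
$R(\tau_T)-R(\tau_0)\ge m>0$, and that $|f_j-S|\le m/(8MT)$ holds
$\rho_0$-almost everywhere for all $j$. Then
\[
\ell\ge\frac{\kappa m^2}{32MT^2}.
\]
\end{lemma}

\begin{proof}
For some $j$ we have $R(\tau_{j+1})-R(\tau_j)\ge m/T$. Let $z=m/(8MT)$ and
$B=\{\tau_j+2z\le S\le\tau_{j+1}-2z\}$. Then $\rho_0(B)\ge m/T-4Mz=m/(2T)$.
Outside a $\rho_0$-null set, $f_j\ge\tau_j+z$ and $f_{j+1}\le\tau_{j+1}-z$ on
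$B$. Apply Lemma~\ref{lem:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

The upper bound is Theorem~\ref{th:up}. A calibration rule applied to a fixed
estimator is a confidence set based on $(\cD_n,\cD_N)$. It therefore suffices to
prove the second assertion.

\subsubsection{The family $\cF$ and the estimator}

Put $h=r/10$ and
\[
S_\theta(x)=\begin{cases}
0.7-\theta(1-x)&\text{on }[0,1),\\
0.7+(x-1)/10&\text{on }[1,2),\\
0.8+\theta(x-2)&\text{on }[2,3).
\end{cases}
\]
The three intervals will serve as the left gate, the corridor and the right gate.
Let $\cF$ be the family of designs with $\theta\ge h$ and
$\|g-S_\theta\|_\infty\le3h$.

Average the labels of the examples of $\cD_n$ that fall in $[3,4)$, subtract
$0.955$, and project onto $[h,0.01]$. Call the result $\hat\theta$, with
$\hat\theta=h$ if there is no such example. The number $k$ of these examples is
binomial with success probability at least $\eps/2$. For $z\le0.01$, Hoeffding's
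inequality given $k$ yields
\[
\bP(|\hat\theta-\theta|\ge z)\le2\,\bE\exp(-2kz^2)\le2\exp(-n\eps z^2/2)
\le2\exp(-4az^2).
\]
For larger $z$ the probability is zero.

Define $\hat\eta$ by the formulas for $\eta$, with $(S_{\hat\theta},\hat\theta)$
in place of $(g,\theta)$. Then $|\hat\eta-\eta|\le|\hat\theta-\theta|+3h$, which
gives (D) for $z\ge6h$. For $z<6h$, (D) is trivial because $2\exp(-0.36)>1$.
Finally, $\hat f=\hat\eta$ is piecewise strictly increasing and $\mu$ has no
atom, so (A2) holds.

From now on, we fix a procedure with tolerance $\delta$ and excess risk at most
$\ell$ on $\cF$.

\subsubsection{Closed gates}

An interval $U\subset[0,3)$ is a \emph{closed gate} of mass $m>0$ for a design of
$\cF$ if:
\begin{itemize}
\item $\rho$ is uniform on $U$, with $\rho(U)=m$;
\item $g$ is affine on $U$, its range there has endpoints $s$ and $s+h$, and
$\alpha\notin(s,s+h)$;
\item $|s'-S_\theta(x)|\le3h$ for all $s'\in[s,s+h]$ and $x\in U$.
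\end{itemize}
\emph{Reversing} the gate means replacing $g$ by $2s+h-g$ on $U$. This preserves
$\mu$, the distribution of the score, and membership in $\cF$. The next lemma
shows that, unless $\ell$ is large, $\tau$ stays on the same side of a closed gate
as $\alpha$.

\begin{lemma}\label{lem:gate}
Suppose that a design of $\cF$ has a closed gate of mass $m$, and that
$\ell<\kappa mh/128$. If $\alpha\le s$, then $\tau\le s+h/4$. If
$\alpha\ge s+h$, then $\tau\ge s+3h/4$.
\end{lemma}

\begin{proof}
Suppose that $\alpha\le s$. We deform the design in three stages. First scale
$\rho$ down to zero outside $U$. Then replace $\alpha$ by $0.6$. Finally raise the
mass of $U$ to $\eps_0/4$. All these designs belong to $\cF$. The second stage is
a single step between neighbors, and the other two can be cut into finitely many
such steps. We obtain a chain $P_0,\dots,P_k$ that starts at the given design.
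Now reverse the gate in every $P_j$ with $j$ odd. Since $h\le r$, the result is
still a chain in $\cF$.

For $P_k$ we have $F(s+h/4)=u+\eps_0/16>u+\delta$. By \eqref{eq:tol},
$\tau_k\le s+h/4$. Suppose that $\tau_{j+1}\le s+h/4<\tau_j$ for some $j$. Let $B$
be the eighth of $U$ on which $f_j\le s+h/8$. On $B$ we have
$f_{j+1}\ge s+7h/8$, and both marginals are uniform with mass at least $m/8$.
Lemma~\ref{lem:two} with $z=h/8$ gives $2\ell\ge\kappa mh/64$, a contradiction.
Hence $\tau_0\le s+h/4$.

The case $\alpha\ge s+h$ is symmetric, with $0.9$ in place of $0.6$.
\end{proof}

\subsubsection{The first term}

Take $\theta=h$ and $\alpha=0.7$, and let $\rho$ be uniform on $[0,1)$ with mass
$2h^\gamma$. Define
\[
g_\pm(x)=0.7\pm h\big(2x-1+\operatorname{sign}(2x-1)\big)\quad\text{on }[0,1),
\]
with $\operatorname{sign}(0)=1$, and $g_\pm=S_h$ elsewhere. Since
$|g_\pm-\alpha|\ge h$ on $[0,1)$, condition \eqref{eq:adm} holds. The two designs
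belong to $\cF$ and are neighbors. In each of them, both halves of $[0,1)$ are
closed gates of mass $h^\gamma$.

Suppose that $\ell<\kappa h^{1+\gamma}/128$. Lemma~\ref{lem:gate} gives
$|\tau_\pm-0.7|\le5h/4$. The interval $[3/4,1)$ has mass $h^\gamma/2$, and on it
$g_+\ge0.7+3h/2$ and $g_-\le0.7-3h/2$. Lemma~\ref{lem:two} gives
$\ell\ge\kappa h^{1+\gamma}/16$, a contradiction. Thus
$\ell\ge c\,a^{-(1+\gamma)/2}$.

\subsubsection{The other two terms}

Put $\sigma=10^{-\bg}N^{-1/2}$. The assumption $N\ge a^{\bg}$ means that
$\sigma\le h^{\bg}$. Let $T$ be an integer with
$1\le T\le T_0:=\lfloor r^{-1/2}\rfloor$. Put $m=T\sigma$, and let $\rho$ be $m$
times the Lebesgue measure on $[0,3)$. Both $m$ and $Th$ are at most $\sqrt r$.
For large $a$ we therefore have $3m\le\eps_0/4$ and $Th\le1/800$.

For $v\in[0,3]$, let $g_{\theta,v}=S_\theta-h$ on $[0,v)$ and
$g_{\theta,v}=S_\theta+h$ on $[v,3)$. Consider the designs
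$(\rho,g_{\theta,v},\alpha,\theta)$ in the following order.
\begin{enumerate}
\item \emph{Opening:} $v=0$, $\alpha=0.6$, and $\theta=h,2h,\dots,Th$.
\item \emph{Crossing:} $\theta=Th$, $v=j/T$ for $j=1,\dots,3T-1$, and
$\alpha=S_\theta(v)$.
\item \emph{Closing:} $v=3$, $\alpha=0.9$, and $\theta=Th,\dots,2h,h$.
\end{enumerate}
Only the crossing requires a check of \eqref{eq:adm}. There
$\rho\circ S_\theta^{-1}$ has density at most
$\max\{m/(Th),10m\}=\sigma/h\le h^{\bg-1}$, and
$|g_{\theta,v}-\alpha|=|S_\theta-\alpha|+h$. Hence, for $z\le1$,
\[
\rho(|g_{\theta,v}-\alpha|\le z)\le2zh^{\bg-1}\1_{\{z\ge h\}}\le2z^{\bg}\le2z^\gamma .
\]
At each step $\rho$ is unchanged, $g$ moves by at most $2h$, and $\theta$ moves by
at most $h$. The mass on either side of $\alpha$ changes by at most
$m/T=\sigma$. We thus have a chain in $\cF$ with fewer than $5T$ steps. Repeating
the last design, we may assume that it has exactly $5T$ steps.

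In the first design, $[0,1)$ is a closed gate with scores in $[0.7,0.7+h)$, above
$\alpha$. In the last, $[2,3)$ is a closed gate with scores in $[0.8-h,0.8)$,
below $\alpha$. Suppose that
\begin{equation}\label{eq:either}
m>\delta\qquad\text{or}\qquad\ell<\kappa mh/128 .
\end{equation}
Then $\tau_0\le0.7+h$ and $\tau_{5T}\ge0.8-h$. This follows from \eqref{eq:tol} in
the first case, and from Lemma~\ref{lem:gate} in the second.

We apply Lemma~\ref{lem:cross} with $\rho_0$ the restriction of $\rho$ to $[1,2)$
and $S(x)=0.7+(x-1)/10$. The function $R$ is $10m$-Lipschitz, and
$R(\tau_{5T})-R(\tau_0)\ge m(1-20h)\ge m/2$. Moreover $|f_j-S|=h\le1/(800T)$ on
$[1,2)$, as the lemma requires. Hence \eqref{eq:either} implies
\begin{equation}\label{eq:lock}
\ell\ge\frac{\kappa m}{32000\,T^2}=\frac{\kappa\sigma}{32000\,T}.
\end{equation}

Take $T=T_0$. Either $\ell\ge\kappa T_0\sigma h/128$, or \eqref{eq:lock} holds. In
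both cases
\[
\ell\ge c\,\sigma/T_0\ge c\,a^{-1/4}N^{-1/2}.
\]
Next let $T_1=\lfloor\delta/\sigma\rfloor+1$. If $T_1\le T_0$, the choice $T=T_1$
gives $m>\delta$, so $\ell\ge c\sigma/T_1$ by \eqref{eq:lock}. If $T_1>T_0$, the
same inequality follows from the last display. Finally,
$\sigma/T_1\ge\sigma^2/(\delta+\sigma)\ge c\min\{N^{-1/2},(N\delta)^{-1}\}$. We
have bounded $\ell$ below by each of the three terms of $\Psi$. \qed

\subsection{Proof of Theorem~\ref{th:known}}

The upper bound in part 1 follows from Theorem~\ref{th:up} with $\hat\eta=\eta$,
$\lambda=\delta$ and $a\to\infty$.

For the lower bounds we use the designs with $\theta=0$ and $g(x)=0.7+x/30$. They
all have the same regression function. We write them $(\rho,\alpha)$, and identify
$\rho$ with its image under $g$, a measure on $[0.7,0.8)$. Fix a rule with
tolerance $\delta$ and excess risk at most $\ell$ on these designs. In
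Lemma~\ref{lem:cross} we always take $S=g$.

\subsubsection{Lower bound in part 1}

Let $m=\max\{4\delta,N^{-1/2}\}$ and $T=\lceil m\sqrt N\rceil$. Then
$m\le4N^{-p_\gamma}$ and $T\le2m\sqrt N\le8N^{1/(2\bg)}$. The points
$\alpha_j=0.7+j/(10T)$, $0\le j\le T$, cut $[0.7,0.8]$ into $T$ cells. Let $\rho$
be uniform on the union of their middle thirds, with total mass $m$. Its density
is at most $30m$.

The mass of $[\alpha_j-z,\alpha_j+z]$ is zero if $z<1/(30T)$. Otherwise it is at
most
\[
60mz\le60m(30T)^{\bg-1}z^{\bg}\le(240z)^{\bg}.
\]
So \eqref{eq:adm} holds. Since $m/T\le N^{-1/2}$, the designs $(\rho,\alpha_j)$
form a chain. Take $\rho_0=\rho$. By \eqref{eq:tol}, $R(\tau_0)\le\delta\le m/4$
and $R(\tau_T)\ge m-\delta\ge3m/4$. Lemma~\ref{lem:cross} gives
$\ell\ge cm/T^2\ge c/(Nm)$, as required.

\subsubsection{Lower bound in part 2}

We use the following case of Lemma~\ref{lem:cross}. Suppose that, along a chain of
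$T$ steps, the implicit threshold passes from one side of an interval $U$ to the
other. Suppose also that every $\rho$ in the chain is at least the uniform measure
of mass $m$ on $U$. Then
\begin{equation}\label{eq:block}
\ell\ge\frac{\kappa\,m\,|U|}{32\,T^2}.
\end{equation}

Let $\rho_*$ be uniform on $[0.7,0.8)$ with mass $1/N$. The designs
$(\rho_*,0.6)$ and $(\rho_*,0.9)$ are neighbors. If the first has $\tau\le0.74$
and the second has $\tau\ge0.76$, then \eqref{eq:block} gives $\ell\ge c/N$ and we
are done. Suppose then that $(\rho_*,0.9)$ has $\tau<0.76$. The remaining case is
its mirror image about $0.75$.

Let $k$ be the largest integer with $4^k/N\le\eps_0/8$, so that $k\le\log N$. Put
$U_0=[0.76,0.78)$, and cut $[0.78,0.8)$ into consecutive intervals
$U_1,\dots,U_k$ of equal length. We keep $\alpha=0.9$ and add mass to $\rho_*$ in
$k$ stages. Stage $i$ has $2^i$ steps. After its $j$th step, the mass added
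uniformly on $U_i$ is $j^2/N$. Each step has $\mathsf H^2(\rho,\rho')\le1/N$ and
changes the mass by at most $2^{i+1}/N\le N^{-1/2}$. The total mass stays below
$\eps_0/4$. We thus have a chain.

Consider the property ``after stage $i$, $\tau$ is at most the left endpoint of
$U_i$''. It holds for $i=0$. It fails for $i=k$, because it would give
$F(\tau)\le u-4^k/N<u-\eps_0/32$, contrary to \eqref{eq:tol}. Let $i$ be the first
index at which it fails. During stage $i$ the implicit threshold crosses
$U_{i-1}$. This interval has length at least $0.02/k$ and carries a uniform mass
of at least $4^{i-1}/(5N)$. By \eqref{eq:block} with $T=2^i$,
\[
\ell\ge\frac c{Nk}\ge\frac c{N\log N}.
\]

\subsubsection{Upper bound in part 2}

We study the set of Definition~\ref{def:comp}. If $\delta/\delta_N$ is large
enough, then $\delta\ge8w$ and $\Lambda\ge c\log(\delta/\delta_N)$. On $[0,1]$ we
have $w\le\varphi\le\delta/2$.

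\paragraph{The level.}
Let $\hat p_i=\hat F(s_i)-\hat F(s_{i-1})$. Almost surely $\hat F(s_0)=0$ and
$\hat F(s_K)=1$. The union that defines $\hat\nu$ meets
$[\hat F(s_{i-1}),\hat F(s_i)]$ in a set of length $\min(\hat p_i,2b)$. Hence
$\hat\nu\le2w$, and $0\le\hat\nu+\varphi\le3\delta/4$. The variable
$N\hat F(f(X_\bullet))$ is uniform on $\{0,\dots,N\}$. It follows that
$|\bar\eps-\eps|\le3\delta/4+1/N\le\delta$.

\paragraph{The cancellation.}
Fix $j$ with $|s_j-\alpha|\le1/K$. By (M), $|F(s_j)-u|\le C_1K^{-\gamma}\le b/2$.
Put
\[
Q=\sum_{i=1}^j\min(\hat p_i,2b),\qquad
Z(s)=\hat F(s)-\hat F(s_j)+Q+\varphi(s),\qquad \bar Z(s)=\bE Z(s).
\]
Let $\Omega$ be the event on which $\|\hat F-F\|_\infty\le b/10$ and
$|Q-\bE Q|\le b/10$. Changing one example changes $Q$ by at most $1/N$. The DKW
and bounded differences inequalities therefore give $\bP(\Omega^c)\le4/N^2$.

On $\Omega$ we have $|\hat F(s_j)-u|\le b$. The segment between $\hat F(s_j)$ and
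$u$ then lies in the union, so that $\hat\nu=Q+u-\hat F(s_j)$. Consequently, on
$\Omega$,
\begin{equation}\label{eq:Z}
\hat A=\{x:Z(f(x))\ge0\},\qquad\|Z-\bar Z\|_\infty\le3b/10<w/2 .
\end{equation}

\paragraph{The remaining noise.}
The function $\bar Z$ is continuous and strictly increasing. It satisfies
$\bar Z(\frac12)\le-u+b/2+3\delta/4<0$ and $\bar Z(s_j)>0$. Let $t$ be its zero.
Put $\varphi_0=\varphi(t)\in[w,\delta/2]$ and
$U=\{s\in[\frac12,1]:|\bar Z(s)|\le\varphi_0/2\}$. We have
\[
|\bar Z(s)|=|F(s)-F(t)|+|\varphi(s)-\varphi_0| .
\]
Hence $\varphi_0/2\le\varphi\le3\varphi_0/2$ on the interval $U$. Since
$\varphi'=\Lambda\varphi$, every $s\in U$ satisfies
\begin{equation}\label{eq:slope}
|F(s)-F(t)|\le|\bar Z(s)|,\qquad|s-t|\le\frac{2|\bar Z(s)|}{\Lambda\varphi_0}.
\end{equation}

Let $W=\sup_U|Z-\bar Z|$. We claim that $\bE W^2\le C\varphi_0/N$. Deleting one
example from the counts lowers $Q$ by at most $1/N$, and does so only if its cell
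contains fewer than $2bN+1$ examples. There are at most $K(2bN+1)\le3wN$ such
examples. The Efron--Stein inequality gives $\operatorname{Var}Q\le3w/N$.

Next, for $s\in U$ we have
$F(s_j)-F(s)=\bE Q+\varphi(s)-\bar Z(s)\in[0,4\varphi_0]$. Therefore
$\sup_U|(\hat F-F)(s)-(\hat F-F)(s_j)|$ is stochastically dominated by
$\sup_{0\le v\le4\varphi_0}|\mathbb U_N(v)-v|$, where $\mathbb U_N$ is the
empirical distribution function of $N$ uniform variables. The process
$(\mathbb U_N(v)-v)/(1-v)$ is a martingale, and $4\varphi_0\le1/2$. By Doob's
inequality, the last supremum has second moment at most $32\varphi_0/N$. This
proves the claim.

\paragraph{The risk.}
Work on $\Omega$, and let $x\in\hat A\triangle\{f>t\}$ and $s=f(x)$. By
\eqref{eq:Z}, $Z(s)\bar Z(s)\le0$. Hence
$|\bar Z(s)|\le|Z(s)-\bar Z(s)|<\varphi_0/2$. So $s\in U$ and $|\bar Z(s)|\le W$.
By \eqref{eq:slope}, these points $x$ have total mass at most $2W$ and satisfy
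$|f(x)-t|\le2W/(\Lambda\varphi_0)$. Proposition~\ref{prop:dual} now gives
\[
\bar\eps\,\cE\le D(t)\le\frac{4\,\bE W^2}{\Lambda\varphi_0}+\frac4{N^2}
\le\frac C{N\Lambda},
\]
since $\Lambda\le\log N$. As $\bar\eps\ge\eps/2$, the proof is complete. \qed

\begin{thebibliography}{CMY23}
\bibitem[AT07]{AT07} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for
plug-in classifiers. \emph{Ann. Statist.}, 35:608--633, 2007.
\bibitem[BKK22]{BKK22} O. Besbes, Y. Kanoria and A. Kumar. Dynamic resource
allocation: algorithmic design principles and spectrum of achievable performances.
Preprint, 2022.
\bibitem[BL96]{BL96} L.~D. Brown and M.~G. Low. A constrained risk inequality with
applications to nonparametric functional estimation. \emph{Ann. Statist.},
24:2524--2535, 1996.
\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
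\bibitem[CDH19]{CDH19} E. Chzhen, C. Denis and M. Hebiri. Minimax semi-supervised
confidence sets for multi-class classification. arXiv:1904.12527, 2019.
\bibitem[Cho70]{Ch70} C.~K. Chow. On optimum recognition error and reject
tradeoff. \emph{IEEE Trans. Inform. Theory}, 16:41--46, 1970.
\bibitem[CM24]{CM24} Z. Chen and W. Ma. Survey of data-driven newsvendor: unified
analysis and spectrum of achievable regrets. Preprint, 2024.
\bibitem[CMY23]{CMY23} Z. Chase, S. Moran and A. Yehudayoff. Stability and
replicability in learning. In \emph{FOCS}, 2023.
\bibitem[DH15]{DH15} C. Denis and M. Hebiri. Consistency of plug-in confidence
sets for classification in semi-supervised learning. arXiv:1507.07235, 2015.
\bibitem[HW06]{HW06} R. Herbei and M.~H. Wegkamp. Classification with reject
option. \emph{Canad. J. Statist.}, 34:709--721, 2006.
\bibitem[Mas90]{Ma90} P. Massart. The tight constant in the
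Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.
\bibitem[PRP26]{PRP26} M. Papamichalis, R. Ruane and T. Papamichalis. Replicable
conformal prediction. arXiv:2608.23638, 2026.
\bibitem[RP25]{RP25} S. Rabanser and N. Papernot. What does it take to build a
performant selective classifier? arXiv:2510.20242, 2025.
\bibitem[SGJ19]{SGJ19} S. Shekhar, M. Ghavamzadeh and T. Javidi. Binary
classification with bounded abstention rate. arXiv:1905.09561, 2019.
\bibitem[Tsy09]{Ts09} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.
\bibitem[VGS05]{VGS05} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic
Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\end{document}
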